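# HOW MANY HEADS DOES A HIERARCHY NEED? TIGHT BOUNDS FOR RELATION-PRESERVING CO-ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The grades induced by a hierarchy are a weighted sum of co-assignment relations, with one clustering head per level. We ask how much of this graded structure survives with fewer heads, when heads may be soft and need not correspond to levels. We determine the answer for every hierarchy, up to universal constants. The largest fraction of all grade gaps that $m$ heads can retain is of order $\min\{1,m/\Lambda^2\}$, where $\Lambda$ is an efficiently computable, weighted Strahler number of the tree. The impossibility bound assumes neither calibrated scores nor decisive assignments, and it allows any number of prototypes. For $K$ finest clusters, an exact fit can require $K-1$ heads. Yet $O(\varepsilon^{-1}\log K)$ heads always reproduce every between-cluster grade up to the common factor $1-\varepsilon$, and the logarithm is necessary. We also find the exact worst-case fraction for every choice of breakpoints and every number of heads.

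## 1 INTRODUCTION

Many constrained clustering models score a pair of instances by the inner product of their soft cluster assignments (Hsu et al., 2019; Nguyen et al., 2023). This score suits binary supervision. A hierarchy supplies more, since it grades each pair by the deepest level that the pair shares. GDP-Hier (Anonymous, 2026) fits such grades by a weighted sum of co-assignments, using one head for each of the $L$ levels. Its authors show that these $L$ heads reproduce the grades exactly, and that one sufficiently decisive finest-level head cannot.

These two facts leave open whether a hierarchy needs a head per level. Soft assignments can take intermediate values, and a head can serve different levels in different branches. Additive error is a poor test here: rounding the grades to $m$ levels gives error $O(1/m)$, but it ties grades that were distinct. A zero-margin ranking loss is also insufficient, because constant scores minimize it. We therefore measure *contrast*, the largest $\kappa$ such that every gap between two grades is retained to at least a fraction $\kappa$.

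The best contrast turns out to depend on branching, and depth alone costs nothing. One head orders an $L$-level caterpillar with margin $\Theta(1/L)$, while its best margin on a complete binary tree of the same depth is $\Theta(1/L^2)$.

Our contributions are: (i) a branching index $\Lambda$, with an exact min–max description, that determines the optimal contrast of $m$ heads on every hierarchy up to universal constants; (ii) a construction that attains contrast $1-\varepsilon$ with $O(\varepsilon^{-1}\log K)$ heads at any depth; (iii) an exact formula for the worst-case contrast under prescribed breakpoints.

## 2 RELATED WORK

**Graded hierarchical supervision.** The closest work is Anonymous (2026). In our terms, its Proposition 5.3 shows that $L$ heads attain contrast one. Its Lemma 5.1 restricts a single head that puts most of its mass on a cluster-specific prototype. Our bounds cover every number of heads and arbitrary assignments. Weighted sums of hard co-assignments are also the collision probabilities of locality-sensitive hashing (Charikar, 2002). In that language, $m$ soft heads form a scheme whose shared random seed takes $m$ values and whose remaining randomness is private.

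**Hierarchies as inner products.** Giving each edge a coordinate equal to the square root of its length realizes tree similarities as inner products; see Layer & Rhodes (2017). Barz & Denzler (2019) construct nonnegative unit vectors with prescribed hierarchical similarities, and Gray et al. (2023) recover trees from dot products. Probability vectors impose an additional $\ell_1$ constraint, whose cost these works do not address. Rescaling the edge embedding to satisfy it gives contrast as low as $1/(K-1)$. Our single head always attains $\Omega(1/\log K)$.

**Tree embeddings and analytic tools.** Path decompositions and binary subtrees govern the Euclidean distortion of trees (Bourgain, 1986; Matoušek, 1999; Lee et al., 2009). We follow that general strategy for a different quantity. Our duality is a weighted form of the classical one for Strahler numbers (Esparza et al., 2014). The construction combines heavy paths (Sleator & Tarjan, 1983), the Lévy–Ciesielski expansion (Ciesielski, 1961) in an unbalanced Haar basis (Girardi & Sweldens, 1997), and farthest-first ordering (Gonzalez, 1985). The main impossibility proof uses energy distance (Székely & Rizzo, 2013). It is motivated by the inequality $\|f\|_2^2\lesssim\|f\|_1\|f\|_{\mathrm{BMO}}$, a consequence of John & Nirenberg (1961). The exact formula uses the sunflower lemma (Erdős & Rado, 1960).

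## 3 PROBLEM FORMULATION

**Hierarchy-induced grades.** Consider nested partitions with cluster counts $1=K^{(0)}<K^{(1)}<\dots<K^{(L)}=K$ and breakpoints $0=\beta_0<\dots<\beta_L=1$. Write $\Delta_\ell=\beta_\ell-\beta_{\ell-1}$ and $\Delta_{\min}=\min_\ell\Delta_\ell$.

The clusters form a rooted tree, in which a cluster appears once for each level it belongs to. A level-$\ell$ node $v$ lies at depth $\beta(v)=\beta_\ell$, so the edge entering it has length $\Delta_\ell$. The leaves $a\in[K]$ are the finest clusters, and the *route* of $a$ is its path from the root. The grade of a pair is
$$g_{ab}=\beta(a\wedge b),$$
where $a\wedge b$ is the deepest common ancestor. The diagonal grade $g_{aa}=1$ represents pairs within one finest cluster.

**Composite relations and contrast.** An *$m$-head relation* is
$$r_{ab}=\sum_{h=1}^m w_h\langle q_a^h,q_b^h\rangle, \tag{1}$$
where $w$ and all $q_a^h$ are probability vectors. Each head may have any finite number of coordinates, called prototypes. Define
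$$\kappa(r)=\min_{g_{ab}>g_{cd}}\frac{r_{ab}-r_{cd}}{g_{ab}-g_{cd}},\qquad \kappa_m=\sup\{\kappa(r): r\text{ has }m\text{ heads}\}. \tag{2}$$
Comparing grades 1 and 0 shows that $\kappa_m\le1$.

Contrast relates to both kinds of supervision in GDP-Hier. The ranking loss over all pairs vanishes exactly when $\kappa(r)\ge0$. In that case, for evenly spaced breakpoints, $\kappa(r)/L$ is the *ranking margin*, the least score difference between pairs of different grades. A uniform fit $|r-g|\le\delta$ implies $\kappa(r)\ge1-2\delta/\Delta_{\min}$.

Allowing assignments to vary within finest clusters does not increase $\kappa_m$ when pairs are formed with replacement, since we may keep one sample from each cluster. We call $r$ *proportional with factor $\kappa$* if $r_{ab}=\kappa g_{ab}$ for $a\ne b$ and $r_{aa}\ge\kappa$. Such a relation has contrast at least $\kappa$. When $\kappa>0$, thresholding it recovers every level of the hierarchy.

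**Branching index.** A *path decomposition* selects one child of each non-leaf node. An edge belongs to the path of the leaf reached from its lower endpoint by following selected children. This divides the edges into $K$ paths. It also divides the route of $a$ into *segments*, one for each path used, with lengths $\lambda_1(a),\lambda_2(a),\dots$ summing to one. The *branching index* is
$$\Lambda=\min_{\text{decompositions}}\ \max_a\ \sum_i\sqrt{\lambda_i(a)}. \tag{3}$$

Select at each node a child with the most leaves. Every change of path then at least halves the number of leaves below, so each route has at most $1+\log_2K$ segments. Cauchy–Schwarz gives
$$1\le\Lambda^2\le1+\log_2K. \tag{4}$$

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

## 4 RAMP–TENT HEADS

The construction writes the grades as inner products of nonnegative vectors and then distributes the coordinates among heads.

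### 4.1 FROM VECTORS TO HEADS

Suppose that nonnegative block vectors $x_a=(x_a^1,\dots,x_a^m)$ satisfy $\langle x_a,x_b\rangle=g_{ab}$ and $\|x_a^h\|_1\le M_h$, with $M_h>0$. We call $M_h$ the *load* of block $h$ and $Z=\sum_hM_h^2$ the *cost*. With $\mathbf e_a$ the $a$-th basis vector of $\mathbb R^K$, set
$$w_h=\frac{M_h^2}{Z},\qquad q_a^h=\Big(\frac{x_a^h}{M_h},\ \Big(1-\frac{\|x_a^h\|_1}{M_h}\Big)\mathbf e_a\Big). \tag{5}$$
The added coordinates affect only $r_{aa}$, and can only increase it. The resulting relation is therefore proportional with factor $1/Z$. Enlarging the loads gives any smaller positive factor. Unused heads receive weight zero.

Conversely, any relation (1) is the Gram matrix of the nonnegative vectors
$$x_a=(\sqrt{w_h}\,q_a^h)_{h\le m},\qquad \|x_a\|_1=\sum_h\sqrt{w_h}\le\sqrt m. \tag{6}$$

### 4.2 ENCODING ONE PATH

Two routes that follow a path for lengths $s$ and $t$ share length $\min\{s,t\}$ on it. This kernel can be encoded at an $\ell_1$ cost independent of the number of points where routes leave the path.

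**Lemma 4.1 (Ramp and tents).** *Let $U\subset(0,\lambda)$ be finite. There is a map $z:U\cup\{0,\lambda\}\to\mathbb R_+^{|U|}$ with $z(0)=z(\lambda)=0$ such that*
$$\min\{s,t\}=\frac{st}{\lambda}+\langle z(s),z(t)\rangle,\qquad \|z(t)\|_1\le14\sqrt t.$$

The proof is in Appendix A.1. We call $t/\sqrt\lambda$ the *ramp* coordinate and the entries of $z(t)$ the *tent* coordinates. Together they have $\ell_1$ norm at most $15\sqrt t$.

### 4.3 SHARING HEADS ACROSS PATHS

Fix a decomposition and positive integers $n,m'$. Cut every path at the depths $i/n$, and call a resulting piece *full* if it has length $1/n$. The route of $a$ covers an initial part of each piece $\pi$, of length $t_\pi(a)\ge0$. Hence
$$g_{ab}=\sum_\pi\min\{t_\pi(a),t_\pi(b)\}.$$
Applying Lemma 4.1 to every piece gives nonnegative vectors with Gram matrix $g$.

**Main heads.** For $i\le n$, main head $i$ receives the ramps of the full pieces between depths $(i-1)/n$ and $i/n$.

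**Auxiliary heads.** Call $\pi$ *active* for $a$ if $0<t_\pi(a)<1/n$. The remaining coordinates of $\pi$ vanish at $a$ unless $\pi$ is active for $a$. Put
$$R=\max_a\sum_{\pi\text{ active for }a}\sqrt{t_\pi(a)}.$$
If $\pi$ is active for $a$, let $\sigma(\pi)$ be the part of this sum contributed by the pieces preceding $\pi$ on the route. The value $\sigma(\pi)$ lies in $[0,R)$. It does not depend on $a$, because all routes entering $\pi$ agree up to that point. The remaining coordinates of $\pi$ go to auxiliary head $\lfloor m'\sigma(\pi)/R\rfloor\in\{0,\dots,m'-1\}$. If $R=0$, no auxiliary heads are needed.

## 5 THEORETICAL ANALYSIS

We first determine the contrast of an individual hierarchy, and then take worst cases with either the cluster count or the breakpoints fixed.

**Individual hierarchies.** A *skeleton* is a nonempty union of routes in which every node has at most two children. Cut each of its routes at the skeleton's branching nodes and sum the square roots of the resulting lengths. The *value* of the skeleton is the smallest such sum.

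**Lemma 5.1 (Path–skeleton duality).** *The index $\Lambda$ equals the largest value of a skeleton. It can be computed with $O(KL^2)$ arithmetic and square-root operations.*

Appendix A.2 gives the proof. A decomposition guides the construction, and a skeleton of equal value certifies that no choice of heads does much better.

**Theorem 5.2 (Optimal contrast).** *For every hierarchy, all breakpoints, and every $m\ge1$,*
$$\max\Big\{1,\ \frac{c\Lambda}{\sqrt m}\Big\}\ \le\ \kappa_m^{-1/2}\ \le\ 1+\frac{C\Lambda}{\sqrt m}. \tag{7}$$
*In particular, $\kappa_m\asymp\min\{1,m/\Lambda^2\}$. The right inequality is witnessed by a proportional relation with at most $3K$ prototypes per head.*

Appendix A.3 analyzes the construction, and Appendix A.4 proves the converse. The number of heads needed to retain half of every gap is thus $\Theta(\Lambda^2)$. The converse permits nonlinear score scales, and even different scores for pairs of equal grade. Since the construction is proportional, these freedoms improve contrast by at most a constant factor.

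**A prescribed number of clusters.** Exact fitting and nearly exact fitting can require exponentially different numbers of heads.

**Theorem 5.3 (Logarithmically many heads).** *Let $0<\varepsilon<1$.*

*(a) If some decomposition has at most $k$ segments on every route, then $\lceil Ck/\varepsilon\rceil$ heads, each with at most $3K$ prototypes, give a proportional relation with factor $1-\varepsilon$. Hence $O(\varepsilon^{-1}\log K)$ heads always suffice.*

*(b) Over all hierarchies with $K$ leaves and all breakpoints, $\inf\kappa_m\asymp\min\{1,m/\log K\}$.*

*(c) If $\beta_1,\dots,\beta_L$ are linearly independent over $\mathbb Q$, a relation of contrast one needs at least $L$ heads. Here $L$ can be as large as $K-1$.*

See Appendix A.5 for the proof.

**Prescribed breakpoints.** When the tree may vary, the worst case has an exact value. Define
$$Z_m=\min_{G_1,\dots,G_m}\ \sum_{h=1}^m\Big(\sum_{\ell\in G_h}\sqrt{\Delta_\ell}\Big)^2, \tag{8}$$
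where the possibly empty sets $G_h$ partition $[L]$.

**Theorem 5.4 (Exact worst-case contrast).** *Over all hierarchies with given breakpoints, $\inf\kappa_m=1/Z_m$. More precisely, $\kappa_m\ge1/Z_m$ always. If every non-leaf node has more than $(n+1)!\,(n+1)^{n+1}$ children, for an integer $n\ge1$, then*
$$\kappa_m\le\frac1{Z_m}+\frac{2m}{n\Delta_{\min}}.$$

Appendix A.6 establishes both bounds. In the limit of large branching, it is optimal to give each level to a single head and to balance the square roots of the increments.

## 6 EXAMPLES

**Caterpillars.** Suppose that one leaf splits off at each level, so that $L=K-1$. Selecting the spine leaves at most two segments on each route, and so $\Lambda\le\sqrt2$. One head attains ranking margin $\Theta(1/L)$, and $O(1/\varepsilon)$ heads attain contrast $1-\varepsilon$. For generic breakpoints, an exact fit still needs $K-1$ heads.

**Complete binary trees.** If every non-leaf node has at least two children, then $\Lambda=\sum_\ell\sqrt{\Delta_\ell}$. Subadditivity of the square root gives the upper bound, and a complete binary skeleton gives the lower bound. With even spacing, $\Lambda^2=L$. The best ranking margin of $m\le L$ heads is therefore $\Theta(m/L^2)$.

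**Four levels.** The deepest benchmarks of Anonymous (2026) have four evenly spaced levels. For these breakpoints, the worst-case contrasts of one, two, three and four heads are exactly $1/4$, $1/2$, $2/3$ and $1$.

**A decisive head.** Apply Lemma 4.1 to the paths of an optimal decomposition, and use (5) with a single load $45\Lambda$. Each leaf puts at least $2/3$ of its mass on its own prototype, so the argmax gives the finest partition. The contrast is at least $(45\Lambda)^{-2}$, within a constant factor of the best possible for one head.

## 7 CONCLUSION

The number of heads that a hierarchy needs to retain half of every grade gap is, up to constants, the square of its branching index. This number is at most logarithmic in the number of clusters, and complete binary trees attain that bound.

The results have three limitations. They concern representability and give no guarantee for training. The constants in Theorem 5.2 are large, especially in the converse, so the theorem describes scaling; Appendix A.4 gives a moderate explicit constant in a calibrated case. Finally, we have not determined the optimal dependence on $\varepsilon$ in Theorem 5.3(a), or the smallest sufficient number of prototypes.

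## REFERENCES

Anonymous. GDP: Relation-preserving constrained clustering from graded pairwise supervision. Submitted to ICLR 2027, 2026.

B. Barz and J. Denzler. Hierarchy-based image embeddings for semantic image retrieval. In *WACV*, 2019.

J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel Journal of Mathematics*, 56, 1986.

M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

Z. Ciesielski. Hölder conditions for realizations of Gaussian processes. *Transactions of the AMS*, 99, 1961.

P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.

J. Esparza, M. Luttenberger, and M. Schlund. A brief history of Strahler numbers. In *LATA*, 2014.

M. Girardi and W. Sweldens. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *Journal of Fourier Analysis and Applications*, 3, 1997.

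T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

A. Gray, A. Modell, P. Rubin-Delanchy, and N. Whiteley. Hierarchical clustering with dot products recovers hidden tree structure. In *NeurIPS*, 2023.

Y.-C. Hsu, Z. Lv, J. Schlosser, P. Odom, and Z. Kira. Multi-class classification without multi-class labels. In *ICLR*, 2019.

F. John and L. Nirenberg. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics*, 14, 1961.

M. Layer and J. A. Rhodes. Phylogenetic trees and Euclidean embeddings. *Journal of Mathematical Biology*, 74, 2017.

J. R. Lee, A. Naor, and Y. Peres. Trees and Markov convexity. *Geometric and Functional Analysis*, 18, 2009.

J. Matoušek. On embedding trees into uniformly convex Banach spaces. *Israel Journal of Mathematics*, 114, 1999.

T. Nguyen, S. Ibrahim, and X. Fu. Deep clustering with incomplete noisy pairwise annotations: A geometric regularization approach. In *ICML*, 2023.

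D. Sleator and R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26, 1983.

G. Székely and M. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143, 2013.

## A ADDITIONAL THEORETICAL DETAILS

### A.1 PROOF OF LEMMA 4.1

*Proof.* Start from $N_0=\{0,\lambda\}$. At step $i$, choose a remaining point $u_i\in U$ at the greatest distance $d_i$ from $N_{i-1}$, and put $N_i=N_{i-1}\cup\{u_i\}$. Let $(a_i,b_i)$ be the gap of $N_{i-1}$ containing $u_i$. Define
$$\phi_i=\rho_i\Big(\frac{\mathbf 1_{(a_i,u_i]}}{u_i-a_i}-\frac{\mathbf 1_{(u_i,b_i]}}{b_i-u_i}\Big),\qquad \rho_i^{-2}=\frac1{u_i-a_i}+\frac1{b_i-u_i}.$$
Each $\phi_i$ has $L^2$ norm one and integral zero, and all earlier functions are constant on $(a_i,b_i]$. By a dimension count, these functions and the constant $\lambda^{-1/2}$ form an orthonormal basis of the step functions on $(0,\lambda]$ with jumps in $U$.

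Set $z_i(t)=\int_0^t\phi_i$. Parseval's identity for $\mathbf 1_{(0,s]}$ and $\mathbf 1_{(0,t]}$ gives the kernel formula. The function $z_i$ is a nonnegative tent, positive exactly on $(a_i,b_i)$. Its height is $\rho_i\le\sqrt{d_i}$ and its slopes have magnitude at most $\rho_i/d_i$. Therefore
$$z_i(t)\le\min\{\sqrt{d_i},\ t/\sqrt{d_i}\}. \tag{9}$$

Fix $t>0$ and $j\in\mathbb Z$. We claim that at most two indices satisfy both $z_i(t)>0$ and $2^{j-1}t<d_i\le2^jt$. Let $i$ be the first such index and $i'\ge i$ any such index. The gaps containing $t$ are nested, so $u_{i'}\in(a_i,b_i)$. The distance from $u_{i'}$ to $\{a_i,b_i\}$ is at least $d_{i'}$, and it is at most $d_i$ by the greedy rule. This distance thus lies in $(2^{j-1}t,2^jt]$. Any two of the points $u_{i'}$ are more than $2^{j-1}t$ apart, so each endpoint accounts for at most one of them. This proves the claim.

Summing (9) over $j$ gives
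$$\|z(t)\|_1\le2\sqrt t\Big(\sum_{j\le0}2^{j/2}+\sum_{j\ge1}2^{-(j-1)/2}\Big)\le14\sqrt t.\qquad\square$$

### A.2 PROOF OF LEMMA 5.1

*Proof.* Attach a stem of length $x\ge0$ above the subtree at $v$. Let $F_v(x)$ be the min–max quantity (3) for this tree, and $G_v(x)$ its largest skeleton value. We prove $F_v=G_v$ by induction. At a leaf, both equal $\sqrt x$.

Let $v$ have children $u_i$, joined to it by edges of length $\Delta$. Put
$$A_i=F_{u_i}(x+\Delta),\qquad B_i=\sqrt x+F_{u_i}(\Delta).$$
Subadditivity of the square root gives $A_i\le B_i$. If there is one child, then $F_v(x)=G_v(x)=A_1$. Otherwise, order the children so that $B_1\ge B_2\ge\cdots$.

A decomposition continues the stem into one child, so
$$F_v(x)=\min_i\max\Big\{A_i,\max_{j\ne i}B_j\Big\}=\max\{A_1,B_2\}.$$
Indeed, $i=1$ gives a value at most $B_1$, while every other choice gives at least $B_1$.

A skeleton uses either one child or two. By the induction hypothesis,
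$$G_v(x)=\max\Big\{\max_iA_i,\ B_2\Big\}=\max\{A_1,B_2\},$$
because $A_i\le B_2$ for $i\ge2$.

Taking the root and $x=0$ proves the duality. The recursion uses only the arguments $x=\beta(v)-\beta_j\ge0$, and the tree has $O(KL)$ edges. This gives the operation count. $\square$

### A.3 PROOF OF THEOREM 5.2: CONSTRUCTION

*Proof.* We bound the loads of the heads in Section 4.3.

**Loads.** Between depths $(i-1)/n$ and $i/n$, a route covers positive length on at most one full piece. Its ramp is at most $n^{-1/2}$. The main heads therefore have total cost one.

Fix a leaf and an auxiliary head. The leaf's active pieces assigned to this head are consecutive among its active pieces. Their values $\sigma(\pi)$ lie in an interval of length $R/m'$. Hence the sum of $\sqrt{t_\pi(a)}$ over all but the last of them is at most $R/m'$, and the last contributes at most $n^{-1/2}$. We may take the load to be $15(R/m'+n^{-1/2})$, which gives
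$$Z\le1+450\Big(\frac{R^2}{m'}+\frac{m'}n\Big).$$

**Parameters.** For $m\ge2$ and any $\rho\ge\max\{R,m^{-1/2}\}$, choose
$$n=\lceil m/2\rceil,\qquad m'=\min\{\lfloor m/2\rfloor,\lceil\rho\sqrt m\rceil\}.$$
Then $n+m'\le m$. Since $\lfloor m/2\rfloor\ge m/3$ and $m'\le2\rho\sqrt m$,
$$Z\le1+450\Big(\frac{3\rho^2}{m}+\frac{5\rho}{\sqrt m}\Big). \tag{10}$$

Only the first and last pieces met along a segment can be active. A segment of length $\lambda$ therefore contributes at most $\sqrt{2\lambda}$ to the sum defining $R$. For an optimal decomposition we may take $\rho=\sqrt2\Lambda$, and (10) gives $Z\le(1+C\Lambda/\sqrt m)^2$.

For $m=1$, take $n=1$ and put all coordinates in one head. Load $15\Lambda$ suffices, so $Z=225\Lambda^2$.

**Prototypes.** Every path ends at depth one, so only its first piece can fail to be full. Each head thus receives at most one ramp per path. Each tent corresponds to a distinct point where another path begins, so there are at most $K$ tents in total. Equation (5) adds $K$ coordinates, for at most $3K$ per head. $\square$

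### A.4 PROOF OF THEOREM 5.2: CONVERSE

For $x\in\mathbb R_+^D$, define $\Psi(x)\in L^2([D]\times(0,\infty))$ by $\Psi(x)(i,t)=\mathbf 1[t<x_i]$. Then
$$\|\Psi(x)\|^2=\|x\|_1.$$
This identity turns the $\ell_1$ constraint into a bound on the total variance of a martingale. The next lemma converts separation of means into separation under $\Psi$.

**Lemma A.1 (Separation costs energy).** *Let $\nu,\nu'$ be finitely supported distributions on $\mathbb R_+^D$ with means $\mu,\mu'$. Let $X,X'$ be independent with law $(\nu+\nu')/2$. Then*
$$\|\mu-\mu'\|_2^3\le\frac{27}4\sqrt{\operatorname{Var}\langle X,X'\rangle}\ \|\mathbb E_\nu\Psi-\mathbb E_{\nu'}\Psi\|^2.$$

*Proof.* For coordinate $i$, put
$$f_i(t)=\nu(x_i>t)-\nu'(x_i>t),\qquad E_i=\int f_i^2,\qquad \delta_i=|\mu_i-\mu'_i|=\Big|\int f_i\Big|.$$
Let $\bar\mu$ and $\Sigma$ be the mean and covariance of $X$, and write $V_i=\Sigma_{ii}$. We have $|f_i(t)|\le2\min\{\mathbb P(X_i>t),\mathbb P(X_i\le t)\}$. For $\lambda>0$, the inequality $(y-\lambda)_+\le y^2/(4\lambda)$ gives
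$$\int_{|t-\bar\mu_i|>\lambda}|f_i|\le2\,\mathbb E(|X_i-\bar\mu_i|-\lambda)_+\le\frac{V_i}{2\lambda}.$$
Cauchy–Schwarz on the remaining interval yields $\delta_i\le\sqrt{2\lambda E_i}+V_i/(2\lambda)$.

If $\delta_i>0$, then $V_i>0$, and choosing $\lambda=3V_i/(2\delta_i)$ gives $\delta_i^3\le\frac{27}4V_iE_i$. This also holds when $\delta_i=0$. By Hölder's inequality,
$$\Big(\sum_i\delta_i^2\Big)^{3/2}\le\frac{27}4\Big(\sum_iV_i^2\Big)^{1/2}\sum_iE_i.$$
Finally, $\sum_iE_i=\|\mathbb E_\nu\Psi-\mathbb E_{\nu'}\Psi\|^2$, and
$$\operatorname{Var}\langle X,X'\rangle=\|\Sigma\|_F^2+2\bar\mu^\top\Sigma\bar\mu\ge\sum_iV_i^2.\qquad\square$$

By (6) and $\kappa_m\le1$, the left inequality of (7) follows from the next statement with $M=\sqrt m$.

**Proposition A.2 (The $\ell_1$ cost of order).** *Suppose that $x_a\in\mathbb R_+^D$ satisfy $\|x_a\|_1\le M$, and that $r_{ab}=\langle x_a,x_b\rangle$ has contrast $\kappa>0$. Then $\sqrt\kappa\,\Lambda\le CM$.*

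*Proof.* All scores lie in $[0,M^2]$, so $\sqrt\kappa\le M$. Take a skeleton of value $\Lambda$. If it has one leaf, then $\Lambda=1$ and we are done. Otherwise, its branching nodes and leaves form a full binary tree with root $o$. From now on, nodes, children and leaves refer to this binary tree, and $|v|$ is the number of steps from $o$ to $v$.

**Realized gaps.** Let $t_v$ be the minimum of $r_{ab}$ over leaves $a,b$ at or below $v$, allowing $a=b$. If $a,b$ lie under different children of $v$, and $u$ is either child, then (2) gives
$$t_v\le r_{ab}\le t_u-\kappa\big(\beta(u)-\beta(v)\big). \tag{11}$$
For internal $v$, put $s_v=\max_u\sqrt{t_u-t_v}\in(0,M]$, with the maximum taken over its children. At leaves put $s_v=0$.

The part of the skeleton above $o$ has length at most one. By (11), the sum of $s_v$ along each route is therefore at least $\sqrt\kappa(\Lambda-1)$. Averaging over a downward walk that chooses children by fair coins gives
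$$W:=\sum_v2^{-|v|}s_v\ge\sqrt\kappa(\Lambda-1). \tag{12}$$
It remains to show that $W\le CM$.

**Energy budget.** Let $v=v_0,v_1,\dots$ be the fair walk from $v$, held constant once it reaches a leaf. Denote that leaf by $v_\infty$, and set $\Psi_v=\mathbb E_v\Psi(x_{v_\infty})$. Then $\Psi_{v_j}$ is a martingale. Define $e_v=\mathbb E_v\|\Psi_{v_1}-\Psi_v\|^2$, which is zero at leaves. Orthogonality of martingale increments gives
$$\sum_v2^{-|v|}e_v\le\mathbb E_o\|\Psi(x_{v_\infty})\|^2\le M.$$

Fix $\theta=0.95$, so that $2\theta^{12}>1$, and put
$$\bar s_v=\sum_{j\ge0}\theta^j\,\mathbb E_vs_{v_j},\qquad \bar e_v=\sum_{j\ge0}\theta^j\,\mathbb E_ve_{v_j}.$$
For each $j$, we have $\sum_v2^{-|v|}\mathbb E_vs_{v_j}=\sum_{|u|\ge j}2^{-|u|}s_u$, and likewise for $e$. Thus
$$\sum_v2^{-|v|}\bar s_v\le20W,\qquad \sum_v2^{-|v|}\bar e_v\le20M. \tag{13}$$

We will prove, for every internal child $u$ of a node $v$, that
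$$s_u^3\le C\,\bar s_v^{\,2}\,\bar e_v. \tag{14}$$

**Removing unusually large gaps.** Fix such $u$ and $v$. For the walk from $v$, define
$$\tau=\inf\{j\ge0:\ s_{v_j}>8\theta^{-3j}\bar s_v\}.$$
By Markov's inequality,
$$\mathbb P(j\le\tau<\infty)\le\sum_{i\ge j}\frac{\theta^{3i}\,\mathbb Es_{v_i}}{8\bar s_v}\le\frac{\theta^{2j}}8. \tag{15}$$
Choose a child $y$ of $u$ with $t_y-t_u=s_u^2$, and let $y'$ be the sibling of $u$. The events
$$F=\{v_2=y,\ \tau=\infty\},\qquad F'=\{v_1=y',\ \tau=\infty\}$$
are disjoint, and each has probability at least $1/8$. Let $\nu,\nu'$ be the laws of $x_{v_\infty}$ conditioned on $F,F'$. We estimate the three quantities in Lemma A.1.

**Separation.** The definition of $t$ gives $\|\mu\|_2^2\ge t_y$ and $\|\mu'\|_2^2\ge t_{y'}$. By (11), $\langle\mu,\mu'\rangle$ is at most both $t_u$ and $t_{y'}$. Hence
$$\|\mu-\mu'\|_2^2\ge t_y+t_{y'}-t_u-t_{y'}=s_u^2. \tag{16}$$

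**Fluctuation.** Consider two walks from $v$ that both have $\tau=\infty$. Let them end at $a,b$, with $a\wedge b$ lying $J$ steps below $v$. By (11), or by $t_a=r_{aa}$ when $a=b$,
$$0\le r_{ab}-t_v\le t_{v_{J+1}}-t_v\le\sum_{i=0}^Js_{v_i}^2\le C\theta^{-6J}\bar s_v^{\,2}.$$
For two independent unconditioned walks, $\mathbb P(J\ge j)\le2^{-j}$. The equal mixture of the two conditioned walks has density at most 4 with respect to the unconditioned walk, and it is supported on $\{\tau=\infty\}$. Consequently,
$$\operatorname{Var}\langle X,X'\rangle\le\mathbb E(\langle X,X'\rangle-t_v)^2\le C\bar s_v^{\,4}\sum_{j\ge0}(2\theta^{12})^{-j}\le C\bar s_v^{\,4}. \tag{17}$$

**Energy after conditioning.** Put $D_j=\Psi_{v_{j+1}}-\Psi_{v_j}$, so that $\mathbb E\|D_j\|^2=\mathbb Ee_{v_j}$. Then
$$\mathbb E_\nu\Psi-\Psi_v=\frac1{\mathbb P(F)}\sum_{j\ge0}\mathbb E[\mathbf 1_FD_j].$$
For $j\ge2$, write
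$$\mathbf 1_F=\mathbf 1[v_2=y,\ \tau>j]-\mathbf 1[v_2=y,\ j<\tau<\infty].$$
The first indicator is determined by $v_0,\dots,v_j$, so its product with $D_j$ has mean zero. Cauchy–Schwarz and (15), applied to the second indicator, give
$$\|\mathbb E[\mathbf 1_FD_j]\|\le\theta^{j-1}\sqrt{\mathbb Ee_{v_j}}.$$
For $j=0,1$, this bound follows directly from Cauchy–Schwarz. Another application of Cauchy–Schwarz gives $\sum_j\theta^j\sqrt{\mathbb Ee_{v_j}}\le\sqrt{20\bar e_v}$. Hence $\|\mathbb E_\nu\Psi-\Psi_v\|\le C\sqrt{\bar e_v}$. The same argument applies to $F'$, and therefore
$$\|\mathbb E_\nu\Psi-\mathbb E_{\nu'}\Psi\|^2\le C\bar e_v. \tag{18}$$
Substituting (16)–(18) into Lemma A.1 proves (14).

**Summation.** Take cube roots in (14), and sum over internal $u\ne o$ with weights $2^{-|u|}$. Hölder's inequality and (13) give
$$W-s_o\le C\sum_v2^{-|v|}\bar s_v^{\,2/3}\bar e_v^{\,1/3}\le CW^{2/3}M^{1/3}.$$
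Since $s_o\le M$, either $W\le2M$ or the left side is at least $W/2$. In both cases $W\le CM$. By (12), $\sqrt\kappa\,\Lambda\le W+\sqrt\kappa\le CM$. $\square$

**An explicit constant.** Suppose that an $m$-head relation on the complete binary tree with $L\ge2$ levels is an affine function of the shared level, including on the diagonal, with slope $\gamma>0$. Apply Lemma A.1 directly to the uniform distributions under the two children of a node $v$ with $i$ levels below it. Their means have squared distance $4\gamma(1-2^{-i})$. The shared level of two independent leaves is, up to a shift, a truncated geometric variable of variance at most 2. Thus
$$8\sqrt\gamma\,(1-2^{-i})^{3/2}\le27\sqrt2\,e_v.$$
Sum with weights $2^{-|v|}$, and use $(1-2^{-i})^{3/2}\ge1-\frac32 2^{-i}$. The energy budget $\sqrt m$ then gives $\gamma\le23m/(L-3/2)^2$.

### A.5 PROOF OF THEOREM 5.3

*Proof.* (a) Use the given decomposition in Appendix A.3, with $m\ge2$. Each route has at most $2k$ active pieces. It covers length at most $2/m$ on each of them, and at most one in total. We may therefore take
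$$\rho=\min\{\sqrt{2k},\ 2k\sqrt{2/m}\}\ge m^{-1/2}.$$
Equation (10) gives $Z\le1+Ck/m$. For $m\ge Ck/\varepsilon$, we have $1/Z\ge1-\varepsilon$. Enlarging the loads makes the factor exactly $1-\varepsilon$. Section 3 shows that $k\le1+\log_2K$ is always possible.

(b) The lower bound follows from (4) and Theorem 5.2. For the upper bound, take a complete binary tree with $L=\lfloor\log_2K\rfloor$ evenly spaced levels. Attach the remaining $K-2^L$ leaves to one node of level $L-1$. Its complete binary skeleton has value $\sqrt L$, so Theorem 5.2 gives $\kappa_m\le\min\{1,Cm/L\}$.

(c) Suppose that $\kappa(r)=1$. Since scores lie in $[0,1]$, pairs of grade 1 have score 1 and pairs of grade 0 have score 0. Comparing any other pair with these two gives $r=g$. The equality $r_{aa}=1$ forces every head of positive weight to be one-hot. Each breakpoint occurs as a grade, so each is a subset sum of $w_1,\dots,w_m$. Their rational span thus has dimension at most $m$, which gives $m\ge L$. A caterpillar has $L=K-1$. $\square$

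### A.6 PROOF OF THEOREM 5.4

*Proof.* For the construction, give each node of level $\ell\ge1$ a coordinate equal to $\sqrt{\Delta_\ell}$ on the leaves below it and zero elsewhere. Put the levels in $G_h$ into head $h$. Its load is $\sum_{\ell\in G_h}\sqrt{\Delta_\ell}$, so (5) gives $\kappa_m\ge1/Z_m$.

For the converse, assume the branching condition, and let $r$ have contrast $\kappa$. Put $\kappa'=\kappa-2m/(n\Delta_{\min})$. We must show that $\kappa'\le1/Z_m$, and may assume $\kappa'>0$.

**Rounding.** Take the vectors (6) and round every coordinate down to a multiple of $\eta=\sqrt m/n$, obtaining $y_a$. Then
$$0\le r_{ab}-\langle y_a,y_b\rangle\le2\eta\sqrt m=2m/n. \tag{19}$$
Identify a rounded vector $y$ with the set of integer pairs $\{(i,j):1\le j\le y_i/\eta\}$. This set has at most $n$ elements, so $y$ has at most $n$ nonzero coordinates. Intersection of these sets corresponds to the coordinatewise minimum.

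**Sunflowers.** The Erdős–Rado lemma states that any family of more than $s!(b-1)^s$ distinct sets of size $s$ contains $b$ sets whose pairwise intersections are all equal. We use $s=n+1$ and $b=n+2$. Padding each set with private elements makes the sets distinct and of size $s$ without changing their intersections.

Proceed upward through the tree. At a node $v$, apply the lemma to the vectors of its children. Retain the resulting $n+2$ children, and let $y_v$ be their common intersection. For retained children $u$, the increments $y_u-y_v$ are nonnegative. They have disjoint supports, since two children exceeding $y_v$ in one coordinate would have a larger intersection. Any set of at most $n$ coordinates is therefore avoided by the increments of at least two retained children.

**One route with disjoint increments.** From the root, follow retained children $v_0,\dots,v_L=a$ so that $p_\ell=y_{v_\ell}-y_{v_{\ell-1}}$ avoids the support of $y_{v_{\ell-1}}$. The vectors $y_{v_0},p_1,\dots,p_L$ have disjoint supports and sum to $y_a$.

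For each $\ell<L$, leave $v_\ell$ through a retained child other than $v_{\ell+1}$ and continue to a leaf $b_\ell$. At every step, choose an increment that avoids the support of $y_a$. Put $b_L=a$. Then
$$g_{ab_\ell}=\beta_\ell,\qquad \langle y_a,y_{b_\ell}\rangle=\langle y_a,y_{v_\ell}\rangle=\|y_{v_\ell}\|_2^2.$$
Subtracting consecutive identities and using (2) and (19) gives
$$\|p_\ell\|_2^2\ge\kappa\Delta_\ell-2m/n\ge\kappa'\Delta_\ell.$$
Moreover, the blocks $p_\ell^h$ belonging to head $h$ satisfy
$$\sum_\ell\|p_\ell^h\|_2\le\sum_\ell\|p_\ell^h\|_1\le\sqrt{w_h}.$$

**Assigning levels to heads.** Independently put level $\ell$ into $G_h$ with probability $\alpha_{h\ell}=\|p_\ell^h\|_2^2/\|p_\ell\|_2^2$. For all $\ell,\ell'$, including $\ell=\ell'$, we have $\mathbb P(\ell,\ell'\in G_h)\le\sqrt{\alpha_{h\ell}\alpha_{h\ell'}}$. The minimum in (8) is at most its expectation under this assignment. Hence
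$$Z_m\le\sum_h\Big(\sum_\ell\sqrt{\alpha_{h\ell}\Delta_\ell}\Big)^2\le\frac1{\kappa'}\sum_h\Big(\sum_\ell\|p_\ell^h\|_2\Big)^2\le\frac1{\kappa'}\sum_hw_h=\frac1{\kappa'}.$$
This proves the finite bound. Letting $n\to\infty$ gives $\inf\kappa_m=1/Z_m$. $\square$
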